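# Reinforcement Learning with Low-Rank-Plus-Sparse Transition Kernels: Regret Free of the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Markov decision processes can be learned at a cost that does not depend on the number of states, but a few large errors in the linear model void the guarantee. We study transition kernels that are linear in $d$ known features except for $s$ entries of unknown location and arbitrary size. We give a polynomial-time algorithm whose regret over $T$ episodes, with horizon $H$ and $A$ actions, is $\widetilde O(d^{3/2}H^2\sqrt T+dH^{5/2}\sqrt{sAT})$ plus a term polylogarithmic in $T$. The state space may be infinite, and no incoherence, mixing or coverage condition is needed. The rate $\sqrt{sAT}$ is minimax optimal. The algorithm also tolerates a small dense perturbation and $k$ completely arbitrary rows. Such rows are provably more expensive than sparse entries, since they can force regret of order $k^{3/4}\sqrt T$. The analysis rests on an online separation lemma, in which incoherence is enforced by the learner rather than assumed.

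## 1 Introduction

Low rank is a standard explanation of why reinforcement learning is possible in large state spaces. If the transition kernel is linear in $d$ known features, then $\sqrt T$ regret is attainable in polynomial time, however many states there are (Jin et al., 2020). Exact linearity is fragile, however. One closed road in a transportation network changes a few transition probabilities by a constant, and the regret bounds for misspecified linear models then become linear in $T$.

Chai and Fan (2024) proposed to model the kernel as a low-rank matrix plus a sparse matrix. They asked whether this structure helps in estimating the conditional mean, the basic operation of reinforcement learning. Their answer covers an uncontrolled ergodic chain with an unknown incoherent low-rank part, and a random value vector independent of the data. It requires more samples than there are states. A learning agent meets the opposite conditions: it sees few of the states, chooses its own data, and computes its value functions from those data. This leads to our question.

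*Can an agent act near-optimally under a low-rank-plus-sparse kernel, with regret and running time that do not depend on the number of states?*

As in a linear MDP, we take the features to be known. Some such knowledge is necessary, because kernels of rank two with unknown factors already contain all tabular contextual bandits.

Two obstacles remain. First, an adaptively collected design need not be incoherent, so one exceptional row can distort the entire regression. Second, optimism cannot be used in its usual form. Every untried state-action pair might be exceptional, so its upper confidence bound is trivial, and an agent that trusts such bounds explores forever.

We handle the first obstacle by giving each row and each column of the kernel a leverage budget of order $1/s$. A row or column that exhausts its budget is moved to a table and treated individually. Only $\widetilde O(ds)$ states ever enter the table. For the second obstacle, we allow the value estimates to be too low at undetected exceptions. A simple exploration rule bounds this deficit, weighted by past visits, in terms of past regret. The deficit can then be repaid by a bonus one stage earlier, without knowing where it sits.

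Our contributions are as follows. We give an efficient algorithm with regret free of the number of states (Theorem 2.2). We prove the separation lemma behind it (Lemma 2.3). Finally, we show that the dependence on $s$, $A$ and $T$ is optimal, and that sparse entries cannot be replaced by arbitrary rows at the same price (Theorem 2.4).

### 1.1 Notation

For a matrix $P$ with rows indexed by $z$, we write $P_z$ for a row and $P_zf=\sum_yP(z,y)f(y)$. The indicator vector of $y$ is $\mathbf 1_y$. We write $\|w\|_\Gamma=(w^\top\Gamma w)^{1/2}$, and $\|b\|_{(j)}$ for the sum of the $j$ largest absolute entries of $b$. Truncation to $[0,H]$ is $[\,\cdot\,]_0^H$. We set $0/0=0$ and $c/0=\infty$ for $c>0$. The letters $c,C$ denote absolute constants, and $\widetilde O$ hides powers of $\log(2AHTds/\delta)$.

### 1.2 Outline

Section 2 gives the model, the algorithm and the results, and Section 3 concludes. Related work and all proofs are in the supplementary material.

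## 2 Low-rank-plus-sparse Markov decision processes

The state space $\mathcal X$ is countable, there are $A$ actions, and $z=(x,a)$ denotes a state-action pair. At stage $h\in[H]$, the reward $r_h(z)\in[0,1]$ is known and the kernel $P_h(z,y)$ is unknown.

In episode $t$ the learner follows a policy $\pi^t$ and visits the pairs $z_h^t=(x_h^t,a_h^t)$. The initial state $x_1^t$ is arbitrary and may depend on the past. We use the usual value functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$, and fix a deterministic optimal policy $\pi^\star$. The regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big).$$

Let $\Phi$ be the matrix whose rows are the known features $\phi(z)\in\mathbb R^d$.

**Assumption 2.1.** For each $h$ we have $P_h=\Phi M_h+S_h+W_h$, where:

1. $\|\phi(z)\|_2\le1$, and $\|M_hf\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$;
2. outside at most $k$ rows, called *dense*, $S_h$ has at most $s$ nonzero entries;
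3. every row of $W_h$ has $\ell_1$ norm at most $\zeta\le1$.

The learner knows the upper bounds $k$, $\zeta$ and $s\ge\max(k,1)$.

**Remark 1.** The basic model has $k=\zeta=0$. The first condition is the usual normalization of a linear MDP. We do not require $\Phi M_h$ to be stochastic or the decomposition to be unique.

At a given stage, call $z$ *exceptional* if $S_z\ne0$. There are at most $2s$ such pairs.

### 2.1 An algorithm with leverage budgets

We may assume $T\ge100sd$, since otherwise the bound $\operatorname{Reg}(T)\le HT$ suffices. For large absolute constants $C_0,C_1$, set

$$\iota=C_0\log\frac{2AHTds}{\delta},\qquad D=d+k,\qquad \ell=\frac1{100s},$$

$$m=\lceil1100\,sD\iota\rceil,\qquad q=d^2+m,\qquad \sigma=s+kq,$$

$$\beta=25\Big(m\iota+\sqrt{(q/d+\sigma)\iota T}+\zeta T\Big),\qquad B=32\iota H^{3/2}\sqrt{\sigma AT}+2smH+2\zeta HT,$$

$$\kappa=6H\beta+4B,\qquad R=C_1\iota\big(H^2d\beta+HDB+H^3Amq\iota\big),\qquad \eta=\frac{R}{8HAT\iota}.$$

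Each stage $h$ keeps its own records, and we often omit $h$. Write $z_i=z_h^i$, $y_i=x_{h+1}^i$ and $\phi_i=\phi(z_i)$. Using the episodes before $t$, let $n^t(z)$ be the number of visits to $z$, and let $\widehat P_z^t$ be the empirical transition row (zero if $z$ is unvisited). Let $N_h^t(x)$ count visits to $x$ at stage $h$. For next states, abbreviate $N^t(y)=N_{h+1}^t(y)$.

Every pair is initially *pooled* and may later become *tabulated*. States may become *marked*. Both changes are permanent. Let $I^t$ be the set of episodes $i<t$ in which $z_i$ was pooled when played. Define recursively

$$\Gamma^t=\ell^{-2}I_d+\sum_{i\in I^t}\frac{\phi_i\phi_i^\top}{u_i},\qquad u^t(z)=\|\phi(z)\|_{(\Gamma^t)^{-1}}+\frac dT,\qquad u_i=u^i(z_i).$$

For a visited tabulated pair $z$, let

$$\psi_z^t(v)=\sum_{y\text{ unmarked at stage }h+1}\Big(\widehat P^t(z,y)-\frac{\iota}{n^t(z)}-v\,(N^t(y)+m)\Big)_+ .$$

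Let $v^t(z)$ be the least $v\ge0$ with $\psi_z^t(v)\le2\zeta Tv$. The numbers $u$ and $v$ measure row and column leverage. Note that $u\le2\ell$ and $v\le1/m\le\ell$.

**Algorithm 1.** In episode $t$, set $V_{H+1}^t=0$ and perform Steps 1–3 for $h=H,\dots,1$. Then perform Steps 4 and 5.

1. *Row test.* Let $\widehat M^t=(\Gamma^t)^{-1}\sum_{i\in I^t}\phi_i\mathbf 1_{y_i}^\top/u_i$. Tabulate each visited $z$ such that, for some $j\le2s$,
$$\|\widehat P_z^t-\phi(z)^\top\widehat M^t\|_{(j)}>\sqrt{j\iota/n^t(z)}+\beta u^t(z).$$

2. *Value test.* Put $f=V_{h+1}^t/H$ and replay the history. For $i=1,\dots,t$, compute
$$w^i=(\Gamma^i)^{-1}\sum_{l\in I^i}\frac{\phi_l\widetilde f_l}{u_l},\qquad \rho^i(z)=\widehat P_z^if-\phi(z)^\top w^i,\qquad \theta^i(z)=\sqrt{\frac{q\iota}{n^i(z)}}+\beta u^i(z).$$
Here $\widetilde f_l=f(y_l)-\rho^l(z_l)$ if $|\rho^l(z_l)|>2\theta^l(z_l)$, and $\widetilde f_l=f(y_l)$ otherwise. Tabulate each visited $z$ with $|\rho^t(z)|>2\theta^t(z)$.

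3. *Planning.* Set $V_h^t(x)=\max_aQ_h^t(x,a)$, where
$$Q_h^t(z)=\begin{cases}\big[r_h(z)+H\phi(z)^\top w^t+\kappa u^t(z)\big]_0^H,& z\text{ pooled},\\[4pt] \Big[r_h(z)+\widehat P_z^tV_{h+1}^t+H\sqrt{\frac{\iota}{n^t(z)}}+\frac{2sH\iota}{n^t(z)}+2Bv^t(z)\Big]_0^H,& z\text{ tabulated}.\end{cases}$$
An unvisited tabulated pair has value $H$.

4. *Acting.* Follow the policy
$$\pi_h^t(x)\in\arg\max_a\Big\{Q_h^t(x,a)+\eta\,\frac{N_h^t(x)+1}{n_h^t(x,a)+1}\Big\}.$$

5. *Charging.* At each stage, if $z_t$ is pooled, charge $u_t$ to it. If $z_t$ is tabulated and was visited before, divide the charge $v=v^t(z_t)$ among next states in proportion to the summands of $\psi_{z_t}^t(v/2)$. Tabulate each pair whose total charge has reached $\ell$. Mark each state whose total charge has reached $\ell$, and tabulate all its pairs at its stage.

Only visited states enter these computations. Given access to $\phi$ and $r$, the algorithm uses $\operatorname{poly}(d,A,H,T)$ arithmetic operations.

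### 2.2 Results on low-rank-plus-sparse Markov decision processes

**Theorem 2.2.** Under Assumption 2.1, Algorithm 1 satisfies $\operatorname{Reg}(T)\le R$ with probability at least $1-\delta$. With $q_0=d^2+sD$,

$$R=\widetilde O\Big(d^{3/2}H^2\sqrt T+DH^{5/2}\sqrt{(s+kq_0)AT}+DH^2\zeta T+H^3AsDq_0\Big).$$

In particular, when $k=\zeta=0$,

$$\operatorname{Reg}(T)=\widetilde O\Big(d^{3/2}H^2\sqrt T+dH^{5/2}\sqrt{sAT}+H^3Asd^2(d+s)\Big).$$

**Remark 2.** The first term is the bound of Jin et al. (2020) for an exactly linear kernel, written in terms of episodes. Up to factors of $d$ and $H$, the second is the regret of a tabular problem with $s$ states. The size of $\mathcal X$ does not appear, even in a logarithm.

The proof depends on the following lemma. Put $c_z=q$ for exceptional dense rows and $c_z=\|S_z\|_0$ for all other rows, so that $\sum_zc_z\le\sigma$.

**Lemma 2.3 (online separation).** On the event of Lemma D.2, the following hold at every stage $h$ and episode $t$. We write $n,u,v$ for $n^t(z),u^t(z),v^t(z)$.

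(a) The charges to pairs total at most $d\iota$, and the charges to next states total at most $9D\iota$. At most $m$ states have a tabulated pair.

(b) Every pair $z$ that is pooled in Step 3 satisfies
$$\big|H\phi(z)^\top w^t-P_zV_{h+1}^t\big|\le3H\sqrt{c_z\iota/n}+4H\beta u .$$

(c) Let $e:\mathcal X\to[0,H]$ be supported on at most $2s$ states, all unmarked at stage $h+1$, with $\sum_y(N^t(y)+m)e(y)\le B$. If $z$ is pooled in Step 3, then
$$P_ze\le2H\sqrt{c_z\iota/n}+(2H\beta+4B)u .$$
If $z$ is tabulated and visited, then $\widehat P_z^te\le2Bv+2sH\iota/n$.

We next turn to lower bounds.

**Theorem 2.4.** Let $\zeta=0$. For every learning algorithm, the following hold.

1. If $s,A\ge2$ and $T\ge sA$, there is an instance with $d=1$, $H=2$ and $k=0$ on which $\mathbb E\operatorname{Reg}(T)\ge c\sqrt{sAT}$.
2. If $k\ge16$ and $T\ge k^{3/2}$, there is an instance with $d=3$, $A=4$, $H=O(\log k)$ and at most $k$ nonzero rows in each $S_h$, on which $\mathbb E\operatorname{Reg}(T)\ge c\,k^{3/4}\sqrt T$.

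Both statements hold even if the learner is given $M_1,\dots,M_H$.

**Remark 3.** By the first part, the leading dependence on $s,A,T$ in Theorem 2.2 is optimal up to logarithms. The second part rules out regret $\widetilde O(\operatorname{poly}(d,H,A)\sqrt{kT})$ for $k$ arbitrary rows.

## 3 Conclusion

A sparse perturbation of a linear kernel can be handled efficiently, at the optimal rate in the sparsity, the number of actions and the number of episodes. No condition on its location or size is needed. We do not claim optimal powers of $d$ and $H$, and the bounds for dense rows differ by a polynomial factor in $k$. Adapting to unknown $s$ also remains open.

---

# Supplementary Material

Appendix A discusses related work. Appendix B proves the two theorems, Appendix C proves the separation lemma, and Appendix D contains two technical lemmas.

## A Related work

- **Low-rank-plus-sparse estimation.** Agarwal et al. (2012) and Chai and Fan (2024) give deterministic bounds under spikiness and incoherence, respectively. Chen et al. (2026) study a transfer version. These works estimate both factors, so their results are not special cases of ours. The closest control result is that of Chai et al. (2025), who decompose a core matrix between two known feature maps. Their dimension-free guarantee concerns a target task after a source task has been learned.

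- **Misspecification and corruption.** Jin et al. (2020) allow a uniformly small error in the kernel. Lykouris et al. (2021) and Ye et al. (2023) allow corruption with a bounded total over time. A permanent exception has constant size and can be met in every episode.

- **Representation learning.** With $p$ states, our model can be written as a sparse linear MDP by adding $pA$ indicator features. Polynomial sample complexity, with a factor $\log p$, is therefore within the scope of earlier methods (Agarwal et al., 2020; Golowich et al., 2024). Their running time on this encoding is at least polynomial in $p$. Dong et al. (2020) obtain $\sqrt T$ regret under low Bellman rank by elimination over a function class.

| Approach | Guarantee in our model ($k=\zeta=0$) | Time free of $p$ |
|---|---|---|
| Tabular (Azar et al., 2017) | regret $\sqrt{pAT}$ | no |
| Misspecified linear (Jin et al., 2020) | regret bound linear in $T$ | yes |
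| Sparse linear (Golowich et al., 2024) | polynomial sample complexity | no |
| This work | regret $\sqrt{sAT}$ | yes |

*Table 1. Factors of $d$, $H$ and logarithms are omitted.*

Several ingredients come from earlier work.

- The weights $1/u_i$ are the uncertainty weights of He et al. (2022), and are related to online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023).
- An $\ell_1$ pigeonhole argument like Lemma D.1 appears in Liu et al. (2022).
- Cohen et al. (2015) make a matrix incoherent by reweighting a few rows.
- Step 4 is a count-based form of inverse-gap weighting (Abe and Long, 1999). Bounding the inverse frequency of the optimal action by past regret follows Agarwal et al. (2014).
- The recursion with factor $1+1/H$ is from Azar et al. (2017), and the covering of value functions is from Jin et al. (2020).

## B Main Proofs in Section 2

### B.1 Proof of Theorem 2.2

Define

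$$g_h^t(z)=\begin{cases}H\min\big\{1,\,5\sqrt{c_z\iota/n_h^t(z)}\big\},& z\text{ pooled in Step 3},\\ 0,&\text{otherwise}.\end{cases}$$

Let $e_h^t(x)=g_h^t(x,\pi_h^\star(x))$ and $e_{H+1}^t=0$. The function $e_h^t$ is supported on at most $2s$ states, all unmarked. Put

$$U_h^t=V_h^t+e_h^t-V_h^{\pi^t},\qquad J_h^t=\eta\,\frac{N_h^t(x_h^t)+1}{n_h^t(z_h^t)+1}.$$

Summing a harmonic series for each pair gives

$$\sum_{t\le T}J_h^t\le\eta A(1+\log T)\sum_xN_h^{T+1}(x)\le\eta AT\iota. \tag{1}$$

The functions $U_h^t$ are determined before episode $t$ is played and are bounded by $2H$. Hence $\xi_h^t=P_{z_h^t}U_{h+1}^t-U_{h+1}^t(x_{h+1}^t)$ are martingale differences. By Azuma's inequality, with probability at least $1-\delta/2$,

$$\sum_{i\le t}\sum_{h'\ge h}(1+1/H)^{h'-h+1}\xi_{h'}^i\le H\sqrt{HT\iota}\qquad\text{for all }h,t. \tag{2}$$

We work on this event and that of Lemma D.2. We prove by induction on $t$ that, for all $h$:

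- **(I)** $\sum_x(N_h^t(x)+m)e_h^t(x)\le B$ and $\sum_{i\le t}e_h^i(x_h^i)\le B\iota$;
- **(II)** $Q_h^t\ge Q_h^\star-g_h^t$;
- **(III)** $\sum_{i\le t}\big(U_h^i(x_h^i)+J_h^i\big)\le R$.

Statement (II) implies

$$V_h^t\ge V_h^\star-e_h^t,\qquad U_h^t\ge V_h^\star-V_h^{\pi^t}\ge0,\qquad |V_h^t-V_h^\star|\le U_h^t+e_h^t. \tag{3}$$

Thus (III) with $h=1$ and $t=T$ proves the theorem. Assume that all three statements hold before episode $t$.

**Proof of (I).** Fix $h$ and $x$, and let $z^\star=(x,\pi_h^\star(x))$. If $x_h^i=x$ for some $i<t$, the action rule gives

$$Q_h^i(z^\star)+\eta\frac{N_h^i(x)+1}{n_h^i(z^\star)+1}\le V_h^i(x)+J_h^i .$$

By (II), $Q_h^i(z^\star)\ge V_h^{\pi^i}(x)-e_h^i(x)$. Therefore

$$\eta\frac{N_h^i(x)+1}{n_h^i(z^\star)+1}\le U_h^i(x)+J_h^i. \tag{4}$$

Let $O(x)$ be the sum of the right side over all visits to $x$ before $t$. By (III), $\sum_xO(x)\le R$. For any $i\le t$, summing (4) over the visits before $i$ yields

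$$\frac{N_h^i(x)^2}{n_h^i(z^\star)+1}\le\frac{2O(x)}\eta .$$

Since $e_h^i(x)\le8H\sqrt{c_{z^\star}\iota/(n_h^i(z^\star)+1)}$, it follows that

$$N_h^i(x)\,e_h^i(x)\le b(x):=8H\sqrt{2c_{z^\star}\iota\,O(x)/\eta}.$$

By Cauchy–Schwarz and the choice of $\eta$,

$$\sum_xb(x)\le8H\sqrt{2\sigma\iota R/\eta}=32\iota H^{3/2}\sqrt{\sigma AT}.$$

Together with $\sum_xe_h^t(x)\le2sH$, this proves the first part of (I). For the second, we separate the first visit to each of the at most $2s$ relevant states:

$$\sum_{i\le t}e_h^i(x_h^i)\le2sH+(1+\log T)\sum_xb(x)\le B\iota .$$

**Proof of (II).** We use backward induction on $h$. By (I), Lemma 2.3(c) applies to $e=e_{h+1}^t$. By (3) at stage $h+1$, we have $V_{h+1}^t\ge V_{h+1}^\star-e$.

For pooled $z$, parts (b) and (c) of Lemma 2.3 give

$$\begin{aligned}r_h(z)+H\phi(z)^\top w^t+\kappa u&\ge Q_h^\star(z)-P_ze-3H\sqrt{c_z\iota/n}+(\kappa-4H\beta)u\\&\ge Q_h^\star(z)-5H\sqrt{c_z\iota/n}.\end{aligned}$$

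For visited tabulated $z$, (E1) and part (c) give

$$\widehat P_z^tV_{h+1}^t\ge\widehat P_z^tV_{h+1}^\star-\widehat P_z^te\ge P_zV_{h+1}^\star-H\sqrt{\iota/n}-2Bv-2sH\iota/n,$$

and the bonus cancels the last three terms. Since $Q_h^\star\in[0,H]$, statement (II) follows after truncation.

**Proof of (III).** We first show that $z=z_h^t$ satisfies

$$Q_h^t(z)-Q_h^{\pi^t}(z)\le(1+1/H)P_zU_{h+1}^t+\varepsilon_h^t, \tag{5}$$

where

$$\varepsilon_h^t=\begin{cases}\min\big\{H,\ (\kappa+4H\beta)u+3H\sqrt{c_z\iota/n}\big\},& z\text{ pooled},\\ \min\big\{H,\ 2H\sqrt{\iota/n}+2H^2q\iota/n+2Bv\big\},& z\text{ tabulated}.\end{cases}$$

If $\varepsilon_h^t=H$, this is immediate. For pooled $z$ it follows from Lemma 2.3(b). For tabulated $z$, we combine (E1), (E2) and (3):

$$(\widehat P_z^t-P_z)V_{h+1}^t\le H\sqrt{\iota/n}+\tfrac1HP_z(U_{h+1}^t+e_{h+1}^t)+H^2q\iota/n .$$

Adding the bonus and $P_z(V_{h+1}^t-V_{h+1}^{\pi^t})=P_z(U_{h+1}^t-e_{h+1}^t)$ proves (5).

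The action rule gives $V_h^t(x_h^t)\le Q_h^t(z_h^t)+J_h^t$. Hence

$$U_h^t(x_h^t)\le e_h^t(x_h^t)+J_h^t+\varepsilon_h^t+(1+1/H)\big(U_{h+1}^t(x_{h+1}^t)+\xi_h^t\big), \tag{6}$$

and the same holds in all earlier episodes.

By Lemma 2.3(a), at most $mA$ pairs are tabulated at each stage. The charge bounds and Cauchy–Schwarz then give

$$\begin{aligned}\sum_{i\le t}\varepsilon_h^i\le{}&(\kappa+4H\beta)d\iota+2sH+6H\sqrt{\sigma\iota T}\\&+mAH+4H\sqrt{mAT\iota}+2H^2mAq\iota^2+18BD\iota\\\le{}&C\iota\big(Hd\beta+DB+H^2Amq\iota\big).\end{aligned}$$

Unroll (6), and use $(1+1/H)^H\le3$ together with (I), (1) and (2). We obtain

$$\sum_{i\le t}\big(U_h^i(x_h^i)+J_h^i\big)\le4H\eta AT\iota+C\iota\big(H^2d\beta+HDB+H^3Amq\iota\big).$$

The first term equals $R/2$, and the second is at most $R/2$ when $C_1\ge2C$. This completes the induction. The stated order of $R$ follows by substituting the parameters. ∎

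### B.2 Proof of Theorem 2.4

We may condition on the internal randomness of the algorithm.

**Part 1.** Let $\phi\equiv1$, and let the linear part send every pair to a state *bad*. At stage 2, a state *good* has reward 1 and all other states have reward 0. At each initial state, one safe action has reward $1/2$ and the other actions have reward 0.

Put $G=\lfloor s/2\rfloor$, $T'=\lfloor T/G\rfloor\ge2A$ and $L=\lceil\sqrt{T'/A}\rceil$. There are $G$ groups of $L$ initial states. The groups are presented one after another, each for $T'$ episodes, cycling through its states. In each group, choose one unsafe pair independently and uniformly, and redirect it to *good*. This changes $2G\le s$ entries.

Fix a group and condition on the earlier ones. Until the redirected pair is tried, the algorithm behaves as if the group had none. Let $j=\lfloor L(A-1)/2\rfloor$. With probability at least $1/2$, the redirected pair is not among the first $j$ distinct unsafe pairs of that reference run.

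On this event, the algorithm either tries $j$ useless pairs or never tries the redirected one. Its regret in the group is then at least

$$\tfrac12\min\{j,\lfloor T'/L\rfloor\}\ge\tfrac1{12}\sqrt{AT'}.$$

Summing over the groups gives expected regret at least $G\sqrt{AT'}/24\ge c\sqrt{sAT}$.

**Part 2.** Take $K=4^j$ with $k/16<K\le k/4$, and let $L=\lceil K^{1/4}\sqrt T\rceil\ge K$. The *null instance* has horizon $j+3$ and is built as follows.

- In the first $j$ stages, the learner descends a 4-ary tree and selects one of $K$ regions. It arrives at a uniformly random one of the $L$ states of that region.
- There, one safe action pays $1/2$ and leads to an absorbing state *bad*. Each other action, called a *probe*, leads to a uniformly random state of a pool $\mathcal U$.
- From a pool state, every action leads to *good* with probability $1/4$ and otherwise to *bad*. The state *good* pays 1, and all other rewards are 0.

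Treat the tree rows as exceptional. All other rows can be taken from three fixed distributions, so indicator features with $d=3$ satisfy Assumption 2.1.

For the *planted instance*, choose uniformly a region, $K$ states in it, $K$ special pool states, and a key action at each special state. Probes at the chosen states now lead to a uniformly random special state. At a special state, the key leads to *good* and the other actions lead to *bad*. At most $4K\le k$ rows are exceptional at any stage. Take $|\mathcal U|=C(T+K)^2$.

Let $n$ be the expected number of probes in the null instance. Each probe there costs $1/4$. If $n\ge L\sqrt K/10$ we are done, so assume otherwise.

Draw the planted region and its chosen states independently of the null run. Let $X$ count the probes of that run at the chosen states, so that $\mathbb EX=n/L$. Give these probes independent uniform labels in $[K]$, indicating which special state they reach.

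As long as no label repeats, each such probe reveals a fresh pool state whose key is uniform, so any action succeeds with probability $1/4$. This is also what happens in the null instance. Other coincidences between pool states have probability $O((T+K)^2/|\mathcal U|)\le0.1$. The two runs can therefore be coupled to agree except with probability

$$\mathbb E\min\{1,X^2/K\}+0.1\le\frac{\mathbb EX}{\sqrt K}+0.1\le0.2 .$$

The null run enters the planted region $T/K\le T/4$ times in expectation. By Markov's inequality and the coupling, with probability at least $0.3$ the planted run spends at least $T/2$ episodes in other regions.

Those regions have optimal value $1/2$, while the planted one has value $1/2+K/(2L)$. Expected regret equals the expected sum of the nonnegative gaps $V_h^\star(x_h^t)-Q_h^\star(z_h^t)$. It is therefore at least

$$0.3\cdot\frac T2\cdot\frac K{2L}\ge c\,k^{3/4}\sqrt T. \qquad ∎$$

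## C Key Separation Lemma

### C.1 Proof sketch

The budgets ensure that all exceptional pairs together carry only a small fraction of the leverage:

$$\sum_{i\in I^t:\ z_i\text{ exceptional}}u_i\le2s\cdot3\ell=0.06. \tag{7}$$

An accurate regression makes the tests reliable. Reliable tests bound the deviation of each sample that stays in the regression. By (7), these deviations return only a fraction of the assumed error, so accuracy is preserved. A separate charging argument bounds the number of marked states.

Throughout, we work on the event of Lemma D.2, whose statement also defines test functions. We may assume that $W$ vanishes on dense rows, since it can be absorbed into $S$ there.

**Lemma C.1.** Let $f$ be a test function, and let

$$w=(\Gamma^t)^{-1}\sum_{i\in I^t}\frac{\phi_i}{u_i}\big(f(y_i)-S_{z_i}f+\gamma_i\big),$$

where

$$|\gamma_i|\le\min\Big\{|S_{z_i}f|,\ 3\sqrt{c_{z_i}\iota/n^i(z_i)}+3\beta u_i\Big\}.$$

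Then $|\phi(z)^\top w-(P_z-S_z)f|\le\beta u^t(z)$ for every $z$.

### C.2 Proof of Lemma C.1

The $i$-th response equals $\phi_i^\top Mf+(f(y_i)-P_{z_i}f)+W_{z_i}f+\gamma_i$. Using $\|\phi_i\|_{(\Gamma^t)^{-1}}\le u_i$ and (E4), we get

$$\|w-Mf\|_{\Gamma^t}\le100s\sqrt d+\sqrt{q\iota T/d}+m\iota+\zeta T+\sum_{i\in I^t}|\gamma_i|.$$

Only exceptional pairs contribute to the last sum. A first visit contributes at most $1+\sqrt d+\zeta\le3\sqrt d$. By Cauchy–Schwarz and (7),

$$\sum_{i\in I^t}|\gamma_i|\le6s\sqrt d+6\sqrt{\sigma\iota T}+0.18\beta .$$

The choice of $\beta$ now gives $\|w-Mf\|_{\Gamma^t}\le\beta/2$. Finally, $|W_zf|\le\zeta\le\beta u^t(z)/2$, because $u^t(z)\ge1/T$. ∎

### C.3 Proof of Lemma 2.3

**Charges.** Lemma D.1 gives $\sum_{i\in I^{T+1}}u_i\le d\iota$.

Call a column *special* if $S$ is nonzero there in some row that is not dense. There are at most $s$ special columns. Define $\widetilde\phi(z)\in\mathbb R^D$ to be $(0,\mathbf 1_z)$ on dense rows and $(\phi(z),0)$ elsewhere. Each column $y$ that is not special can be written as

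$$P(z,y)=\widetilde\phi(z)^\top w_y+W(z,y),\qquad\|w_y\|_2\le\sqrt D .$$

Apply Lemma D.1 with $\lambda=1$ to the whole sequence $\widetilde\phi(z_t)$. It yields numbers $\widetilde u_t\ge1/T$ with $\sum_t\widetilde u_t\le D\iota$. Together with (E3), it shows that for these columns

$$|\widetilde\phi(z_t)^\top w_y|\le\widetilde u_t\Big(2(N^t(y)+m)+\sum_{i<t}|W(z_i,y)|\Big).$$

A second use of (E3) gives

$$\widehat P^t(z_t,y)-\frac\iota{n^t(z_t)}\le4\widetilde u_t(N^t(y)+m)+2\widetilde u_t\sum_{i<t}|W(z_i,y)|+2|W(z_t,y)|.$$

Suppose that episode $t$ issues a charge $v>8\widetilde u_t$. The columns that are not special then contribute at most $2\widetilde u_t\zeta T+2\zeta\le\zeta Tv/2$ to $\psi_{z_t}^t(v/2)$. By minimality of $v$, we have $\psi_{z_t}^t(v/2)>\zeta Tv$. So at least half of this charge goes to special columns.

Each column receives at most $2\ell$ in total. These charges therefore sum to at most $4s\ell\le1$, and all charges to next states sum to at most $8D\iota+1\le9D\iota$.

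**The row test.** We show by induction on $t$ that the test tabulates only exceptional pairs, and that each pair passing it satisfies

$$|S_zf|\le2\sqrt{c_z\iota/n^t(z)}+2\beta u^t(z)\qquad\text{whenever }\|f\|_\infty\le1,\ \|f\|_0\le2s. \tag{8}$$

For such $f$, the induction hypothesis lets us apply Lemma C.1 to $w=\widehat M^tf$, with $\gamma_i=S_{z_i}f$. Combining this with (E1) and maximizing over $f$ gives

$$\big\|\widehat P_z^t-\phi(z)^\top\widehat M^t-S_z\big\|_{(j)}\le\sqrt{j\iota/n^t(z)}+\beta u^t(z)\qquad(j\le2s).$$

Hence a pair with $S_z=0$ passes. A pair that passes has $\|S_z\|_{(j)}\le2\sqrt{j\iota/n^t(z)}+2\beta u^t(z)$. Taking $j=2s\le q$ for dense rows and $j=c_z$ for the others proves (8). For rows that are not dense, this also proves (8) without the restriction on $\|f\|_0$.

**The value test.** We use backward induction on $h$. Assume that $f=V_{h+1}^t/H$ is a value test function for every $t$, which is clear when $h=H$.

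Fix $t$. We claim, by induction on the replay index $i\le t$, that

$$|\phi(z)^\top w^i-(P_z-S_z)f|\le\beta u^i(z)\qquad\text{for all }z. \tag{9}$$

Suppose (9) holds at index $l$. By (E1),

$$|\rho^l(z)-S_zf|\le\theta^l(z). \tag{10}$$

Write $\widetilde f_l=f(y_l)-S_{z_l}f+\gamma_l$ and $\theta=\theta^l(z_l)$. If the response was shifted, (10) gives $|\gamma_l|\le\theta<|S_{z_l}f|$. If it was not, then $|\gamma_l|=|S_{z_l}f|\le3\theta$. In both cases,

$$|\gamma_l|\le\min\{|S_{z_l}f|,3\theta\}.$$

For dense rows this is the hypothesis of Lemma C.1. For the other rows, that hypothesis follows from (8) at episode $l$. The lemma now gives (9) at the next index.

By (10) with $l=t$, the value test tabulates only exceptional pairs. By (10) for dense rows and (8) for the others, a pair that stays pooled satisfies

$$|S_zf|\le3\sqrt{c_z\iota/n}+3\beta u .$$

Together with (9), this proves (b).

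At stage $h$, the tests tabulate at most $2s$ pairs and the row budgets at most $100sd\iota$ pairs. At most $900sD\iota$ states are marked. Thus at most $m$ states have a tabulated pair, which proves (a).

The proof of Lemma C.1 also gives $\|w^t\|_2\le\sqrt d+\beta$. So $V_h^t/H$ is a value test function, and the backward induction continues.

**Part (c).** Let $w=Me$. Lemma D.1 gives

$$\|w\|_{\Gamma^t}\le100s\sqrt d\,H+\sum_{i\in I^t}|\phi_i^\top w|.$$

By (7), the exceptional terms sum to at most $0.06\|w\|_{\Gamma^t}$. Each other term is at most $P_{z_i}e+\zeta H$, and (E3) gives

$$\sum_{i<t}P_{z_i}e\le\sum_y(2N^t(y)+\iota)e(y)\le2B .$$

Since $100s\sqrt d\,H+\zeta HT\le B/2$, we obtain $\|w\|_{\Gamma^t}\le3B$.

For pooled $z$, write $P_ze=\phi(z)^\top w+W_ze+S_ze$. The first term is at most $3Bu$ and the second is at most $\zeta H\le Bu$. The third is bounded by (8), applied to $e/H$.

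For visited tabulated $z$, the definition of $v$ gives

$$\widehat P_z^te\le vB+\frac{2sH\iota}n+H\psi_z^t(v)\le2Bv+\frac{2sH\iota}n. \qquad ∎$$

## D Other Technical Lemmas

**Lemma D.1.** Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ have norm at most 1, with $n\le T$. For $\lambda\ge1$, set

$$\Gamma_1=\lambda I_d,\qquad u_i=\|\phi_i\|_{\Gamma_i^{-1}}+d/T,\qquad \Gamma_{i+1}=\Gamma_i+\phi_i\phi_i^\top/u_i .$$

Then $\sum_iu_i\le2d(1+\log(1+T^2))$. Moreover, for every $w$ and $t$,

$$\|w\|_{\Gamma_t}\le\sqrt\lambda\,\|w\|_2+\sum_{i<t}|\phi_i^\top w| .$$

*Proof.* Let $a_i=\|\phi_i\|_{\Gamma_i^{-1}}^2/u_i\le1$. Then $u_i\le a_i+2d/T$, and

$$\sum_ia_i\le2\sum_i\log(1+a_i)=2\log\frac{\det\Gamma_{n+1}}{\det\Gamma_1}\le2d\log(1+T^2).$$

For the second claim, use $|\phi_i^\top w|\le u_i\|w\|_{\Gamma_t}$ to get

$$\|w\|_{\Gamma_t}^2=\lambda\|w\|_2^2+\sum_{i<t}\frac{(\phi_i^\top w)^2}{u_i}\le\|w\|_{\Gamma_t}\Big(\sqrt\lambda\,\|w\|_2+\sum_{i<t}|\phi_i^\top w|\Big). \qquad ∎$$

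A *test function* at stage $h$ is of one of two kinds.

- A *sparse* test function is any $f:\mathcal X\to[-1,1]$ with $\|f\|_0\le2s$. Its complexity is $\chi=\|f\|_0$.
- A *value* test function is any $f:\mathcal X\to[0,1]$ that agrees, outside at most $m$ states, with
$$f_0(x)=\frac1H\max_a\Big[r_{h+1}(x,a)+H\phi(x,a)^\top w+\kappa\big(\|\phi(x,a)\|_\Lambda+d/T\big)\Big]_0^H$$
for some $\|w\|_2\le\sqrt d+\beta$ and $0\preceq\Lambda\preceq I_d$. For $h=H$ we take $f_0=0$. Its complexity is $\chi=q$.

**Lemma D.2.** With probability at least $1-\delta/2$, the following hold for all $h,t,y$, all $z$ with $n=n^t(z)\ge1$, and all test functions $f$.

- **(E1)** $|(\widehat P_z^t-P_z)f|\le\sqrt{\chi\iota/n}$ and $|(\widehat P_z^t-P_z)V_{h+1}^\star|\le H\sqrt{\iota/n}$.
- **(E2)** If $f$ is a value test function and $\Delta=Hf-V_{h+1}^\star$, then $|(\widehat P_z^t-P_z)\Delta|\le\frac1HP_z|\Delta|+H^2q\iota/n$.
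- **(E3)** $\widehat P^t(z,y)\le2P(z,y)+\iota/n$ and $\sum_{i<t}P(z_i,y)\le2N^t(y)+\iota$.
- **(E4)** $\big\|\sum_{i\in I^t}\phi_i(f(y_i)-P_{z_i}f)/u_i\big\|_{(\Gamma^t)^{-1}}\le\sqrt{q\iota T/d}+m\iota$.

*Proof.* To avoid a union bound over $\mathcal X$, we name states and pairs by episode indices, as in a sample compression argument. Put $\iota_0=\iota/\sqrt{C_0}$. For large $C_0$, this exceeds any fixed multiple of $\log(2AHTds\kappa/\delta)$, and $C\iota_0\le\iota$.

*Proof of (E3).* We use the following standard bound. Let $X_i\in\{0,1\}$ be adapted, with conditional means $p_i$. With probability at least $1-2\delta'$, at all times,

$$\sum X_i\le2\sum p_i+2\log(1/\delta'),\qquad\sum p_i\le2\sum X_i+2\log(1/\delta').$$

For the first claim, name $(z,y)$ by the episode of its first occurrence, and apply the bound to the later episodes. There are at most $T$ names.

For the second, call $y$ active from the first episode $i$ with $\sum_{l\le i}P(z_l,y)\ge1$. Activation is known before $y_i$ is drawn, and at most $T$ states ever become active. Name them in order of activation, breaking ties by a fixed rule, and apply the bound from activation onward. This proves (E3), even with $\iota_0$ in place of $\iota$.

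*Reduction to finitely many sequences.* A test function $f$ agrees with a base function $f_0$ outside a set $Y$. In the sparse case $f_0=0$ and $|Y|=\chi$, and in the other case $|Y|\le m$. Let $f^{(i)}$ equal $f$ on the states of $Y$ observed before episode $i$, and equal $f_0$ elsewhere.

By (E3), the cumulative probability of a state up to and including its first observation is at most $1+\iota_0$. Therefore

$$\sum_i\Big(|f-f^{(i)}|(y_i)+P_{z_i}|f-f^{(i)}|\Big)\le C|Y|\iota_0. \tag{11}$$

The sequence $(f^{(i)})$ is described by the parameters of $f_0$, the episodes in which the states of $Y$ are first observed, and the values at those states. Round the parameters and values so that each function changes by at most $T^{-2}$. Since $|\|\phi\|_\Lambda-\|\phi\|_{\Lambda'}|\le\|\Lambda-\Lambda'\|^{1/2}$, at most $e^{\chi\iota_0}$ descriptions remain.

For each fixed description, $f^{(i)}$ is known before $y_i$ is drawn. We take a union bound over descriptions, and over pairs $z$ named by their first visit.

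*Proof of (E1).* Azuma's inequality over the first $n$ visits to $z$, together with (11), gives

$$n|(\widehat P_z^t-P_z)f|\le C\sqrt{n\chi\iota_0}+C\chi\iota_0 .$$

This proves the first claim when $n\ge\chi\iota_0$. For smaller $n$, the trivial bound $|(\widehat P_z^t-P_z)f|\le2$ suffices. The second claim concerns one fixed function and follows directly from Azuma's inequality.

*Proof of (E2).* We use Freedman's inequality in the following form. If $X_i$ are martingale differences with $|X_i|\le b$, and $0<\lambda\le1/b$, then with probability at least $1-\delta'$,

$$\sum X_i\le\lambda\sum\mathbb E[X_i^2\mid\text{past}]+\lambda^{-1}\log(1/\delta').$$

Apply it, with both signs, to the centered values of $(Hf^{(i)}-V_{h+1}^\star)(y_i)$ at the visits to $z$. Take $b=2H$ and $\lambda=1/(2H^2)$. Each conditional variance is at most $H\,P_z|Hf^{(i)}-V_{h+1}^\star|$. Returning to $f$ by (11) gives

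$$n|(\widehat P_z^t-P_z)\Delta|\le\frac n{2H}P_z|\Delta|+CH^2q\iota_0 .$$

*Proof of (E4).* Theorem 1 of Abbasi-Yadkori et al. (2011) states the following. Let $X_i$ be predictable vectors, let $\epsilon_i$ be conditionally centered and sub-Gaussian with variance proxy $\tau^2$, and let $G_t=G_1+\sum_{i<t}X_iX_i^\top$ with $G_1\succ0$. With probability at least $1-\delta'$, for all $t$,

$$\Big\|\sum_{i<t}\epsilon_iX_i\Big\|_{G_t^{-1}}^2\le\tau^2\log\frac{\det G_t}{\det G_1}+2\tau^2\log\frac1{\delta'} .$$

In pooled episodes take $X_i=\phi_i/\sqrt{u_i}$ and $\epsilon_i=(f^{(i)}(y_i)-P_{z_i}f^{(i)})/\sqrt{u_i}$. In other episodes take both to be zero. Then $G_t=\Gamma^t$ and $\tau^2=T/d$, so the norm is at most $C\sqrt{q\iota_0T/d}$.

Since $\|\phi_i\|_{(\Gamma^t)^{-1}}\le u_i$, returning to $f$ by (11) adds at most $Cm\iota_0$. ∎
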